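# The Price of Splitting the Riemannian Proximal Primal-Dual Step: A Tight Lower Bound and Its Application to Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each iteration of the Riemannian primal-dual algorithm of Wang, Zhu, Ma and Qi solves a proximal subproblem containing both the objective and the constraints. The resulting bound, $O(\log T/\sqrt T)$, does not depend on curvature. In Euclidean space, separate proximal steps already give $O(1/T)$. We show that no such improvement exists on Hadamard manifolds. Consider any randomized algorithm that solves $T$ subproblems with convex regularizers of its choice, where the subproblems that couple the objective with the constraint have total normalized step size $S$. We prove that the optimal worst-case error is $\Theta(1/(\sqrt T+S))$. In particular, no analogue of Douglas–Rachford or Chambolle–Pock splitting has a curvature-free rate better than $1/\sqrt T$. The lower bound holds for smooth functions, one constraint and exact oracles. It holds in dimension four, and on positive definite matrices of order $O(\sqrt T+S)$.

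## I. Introduction

Constrained learning problems often have variables in a nonpositively curved space, the positive definite matrices being the main example. We consider
$$\min_{x\in M} f(x)\quad\text{subject to}\quad h(x)\le 0, \tag{1}$$
where $M$ is a Hadamard manifold and $f,h$ are geodesically convex and Lipschitz. Wang, Zhu, Ma and Qi [1] alternate an ascent step in a multiplier $\lambda_t\ge0$ with the primal step
$$x_{t+1}=\arg\min_x\Big\{f(x)+\lambda_t h(x)+\frac1{2\eta_t}d^2(x_t,x)\Big\}. \tag{2}$$
Their bound has the leading term $d^2(x_0,x_*)/(2\sum_t\eta_t)$, and it becomes $O(\log T/\sqrt T)$ for $\eta_t=1/\sqrt{t+1}$. It needs no lower bound on the curvature.

Step (2) is demanding because it couples $f$ and $h$. Euclidean experience suggests that one could remove the coupling and improve the rate to $O(1/T)$ at the same time. One might also hope to gain from another proximal term, such as the LogDet divergence used for metric learning in [1]. We show that, without coupling, no choice of convex proximal terms improves on $1/\sqrt T$. We also determine how much a given amount of coupling buys.

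### A. Previous Works

In Euclidean space, the sum of two Lipschitz convex functions can be minimized at rate $O(1/T)$ using their separate proximal maps [2]. This is optimal [3].

Douglas–Rachford and Chambolle–Pock iterations have been extended to Hadamard manifolds [4], [5], with convergence results under additional hypotheses. The curvature-free rate known for general convex functions is $O(1/\sqrt T)$. It follows from the analyses of the cyclic proximal point method by Bačák [6] and by Ohta and Pálfia [7], as Goodwin et al. [8] observe. To our knowledge, no lower bound for separate proximal oracles beyond the Euclidean $\Omega(1/T)$ was known.

Curvature is known to obstruct first-order methods. Hamilton and Moitra [9] showed this for noisy oracles, and Criscitiello and Boumal [10], [11] for exact ones. Tight bounds for Lipschitz functions on hyperbolic space are due to Criscitiello [12] and Wu et al. [13]. These results do not apply here: they concern a single function, which one proximal call with a large step minimizes to any accuracy.

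We do use ideas from that line of work. Hiding a solution among exponentially many diverging directions comes from [9]. Masking exact answers by perturbations that strong convexity absorbs comes from [10]. Hard functions defined by minimizing a distance over a hidden set also appear in [13].

### B. Our Contributions

We prove the lower bound $\Omega(1/(\sqrt T+S))$ for all algorithms with $T$ calls and total coupling $S$. Standard methods match it. The case $S=0$ closes the gap between $1/T$ and $1/\sqrt T$ for proximal splitting. The case $S\le2\sqrt T$ shows that, with the step sizes of [1], only the logarithm in their rate can be removed. On $n\times n$ positive definite matrices, we also prove that splitting has error $\Omega(\min\{n/T,1/\sqrt T\})$ for every $n\ge3$.

The construction hides two lines that meet at an angle of order $1/\sqrt T$ in a flat submanifold. The main observation is that every convex function chosen in advance is, with high probability, almost nondecreasing along the undiscovered part of both lines. Thus no regularizer can push an answer far toward their intersection.

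## II. Notation and Preliminaries

A Hadamard manifold is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. We write $d$ for its distance, $\log_x=\exp_x^{-1}$, and $[s]_+=\max\{s,0\}$. Convexity always means geodesic convexity. A subgradient of $H$ at $x$ is a vector $\xi$ such that $H(y)\ge H(x)+\langle\xi,\log_xy\rangle$ for all $y$. We use the following standard facts [14], [15].

- The distance is convex on $M\times M$, and $\log_x$ is 1-Lipschitz.
- The function $d^2$ is smooth, and $\frac12d^2(x,\cdot)$ is 1-strongly convex with gradient $-\log_yx$ at $y$.
- Real-valued convex functions have subgradients everywhere. Partial minimization preserves convexity.
- If $H$ is 1-strongly convex with minimizer $x^+$, then $H(x)\ge H(x^+)+\frac12d^2(x,x^+)$. Moreover, $d(x,x^+)\le\|\xi\|$ for every subgradient $\xi$ of $H$ at $x$.

We denote by $\mathbb P_n$ the Hadamard manifold of real $n\times n$ positive definite matrices, with metric $\|V\|_W^2=\operatorname{tr}(W^{-1}VW^{-1}V)$. The letters $c,C$ without subscripts denote positive absolute constants.

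## III. The Lower Bound

The manifold $M$, a starting point $x_0$ and a radius $R$ are known to the algorithm.

**Assumption 1.** The functions $f,h:M\to\mathbb R$ are convex and 1-Lipschitz. Problem (1) has a solution $x_*$ with $d(x_0,x_*)\le R$. There is a multiplier $\lambda_*\in[0,1]$ such that $f+\lambda_*h\ge f_*:=f(x_*)$ on $M$.

We measure accuracy by
$$\operatorname{err}(x)=\max\{f(x)-f_*,\ [h(x)]_+\}.$$
The theorem in [1] bounds only the first entry. A lower bound must include the second, since the first can be made small by ignoring the constraint.

A *call* asks for one of the points
$$\arg\min_x\{G(x)+\eta f(x)+\varphi(h(x))\},\qquad \arg\min_x\{G(x)+\eta h(x)+\varphi(f(x))\}. \tag{3}$$
The algorithm chooses a number $\eta\ge0$, a convex nondecreasing function $\varphi:\mathbb R\to\mathbb R$, and a proper, lower semicontinuous, 1-strongly convex function $G:M\to(-\infty,\infty]$. The oracle returns the exact minimizer and the germs of $f$ and $h$ there. In particular, it reveals their values and all their derivatives.

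We call $\eta$ the *coupling* of the call. When $\eta=0$, we also allow $G$ to be merely strictly convex with compact sublevel sets, provided the minimizer exists. It always exists on our hard instances.

A *$(T,S)$-algorithm* makes at most $T$ adaptive calls whose couplings sum to at most $SR$, and then outputs any point. It may be randomized, and its other computations are unrestricted.

Step (2) is a call with coupling $\eta_t$, whatever the multiplier. So is a proximal augmented Lagrangian step [16], whatever the penalty parameter. The following operations have coupling zero:

- evaluating $f$, $h$ and their derivatives at any point;
- a proximal step on $f$, $h$ or $[h]_+$, with any center and any step size;
- such a step restricted to a known closed convex set;
- on $\mathbb P_n$, such a step with the LogDet divergence, in either order, in place of $d^2$.

For the last item, note that the LogDet divergence along a geodesic is a positive combination of exponentials plus an affine function.

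**Theorem 1.** Let $T\ge1$, $S\ge0$ and $N=\sqrt T+S$. In each case below, and for any $x_0$, there is a finite family of $C^\infty$ pairs $(f,h)$ satisfying Assumption 1. On a uniformly random member, the output $\hat x$ of every $(T,S)$-algorithm satisfies the stated inequality with probability at least $9/10$.

1. On $\mathbb P_n$ with $n\ge CN$, for every $R\ge CN^{5/2}\log(2N)$,
$$\operatorname{err}(\hat x)\ge \frac{cR}{\sqrt T+S}. \tag{4}$$
2. On a four-dimensional homogeneous Hadamard manifold, which depends on $N$ and has curvature in $[-1,0]$, inequality (4) holds for every $R\ge CN^2\log(2N)$.
3. If $S=0$, then on $\mathbb P_n$ with any $n\ge3$, for every $R\ge CT^{5/4}\log(2T)$,
$$\operatorname{err}(\hat x)\ge cR\min\Big\{\frac nT,\frac1{\sqrt T}\Big\}.$$

The instances are built in Section IV and analyzed in Appendices A and B. The matching upper bound uses known methods. We include its short proof in Appendix C.

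**Theorem 2.** Under Assumption 1, on every Hadamard manifold, a deterministic $(T,S)$-algorithm achieves $\operatorname{err}(\hat x)\le 5R/(\sqrt T+S)$.

**Corollary 1.** (Optimal Curvature-free Rate) Normalize $R=1$. Over Hadamard manifolds, the optimal worst-case expected error of $(T,S)$-algorithms is $\Theta(1/(\sqrt T+S))$. It is $\Theta(1/\sqrt T)$ both without coupling and with the coupling budget $S=\sum_{t<T}(t+1)^{-1/2}$ of [1].

In Euclidean space, by contrast, the method of [2] applied to $f+2[h]_+$ has error $O(R/T)$ with $S=0$. Restricting the problem to a compact domain, as in [1], does not avoid the lower bound: the indicator of the closed ball of radius $R$ about $x_0$ can be included in $G$.

## IV. The Hard Instances and Application to Positive Definite Matrices

### A. Problem Formulation

Let $\mathbb E$ be a Euclidean space, and let $\alpha_1,\dots,\alpha_J\in\mathbb E$ satisfy $\frac12\le\|\alpha_j\|\le1$. Put $\hat\alpha_j=\alpha_j/\|\alpha_j\|$ and $\Lambda(z)=\operatorname{diag}(e^{\langle\alpha_j,z\rangle})_{j\le J}$. A *frame* is a smooth map $p:\mathbb R^J\times\mathbb E\to M$ with four properties.

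- **(F1)** The map $z\mapsto p(0,z)$ preserves distances.
- **(F2)** For every $(\bar w,\bar z)$, some isometry of $M$ sends each $p(w,z)$ to $p(\bar w+\Lambda(\bar z)w,\bar z+z)$.
- **(F3)** For each $j$, the map $(v,s)\mapsto p(ve_j,s\hat\alpha_j)$ is a distance-preserving embedding of the hyperbolic plane with metric $ds^2+e^{-2\|\alpha_j\|s}dv^2$.
- **(F4)** If $\|u\|=1$, $w(0)=0$ and $\|w'(0)\|_1,\|w''(0)\|_1\le\varepsilon\le1$, then $t\mapsto p(w(t),tu)$ has covariant acceleration of norm at most $16\varepsilon$ at $0$.

Changing one coordinate at a time and using (F2) and (F3) gives
$$d(p(w,z),p(w',z))\le\|\Lambda(-z)(w-w')\|_1. \tag{5}$$

Fix a positive integer $K$ and put $\gamma=1/(5K)$. Two unit vectors $u_1,u_2\in\mathbb E$ are *$K$-admissible* if there are numbers $\beta_{ij}\in[0,1]$ and $a_j>0$ such that, for all $i,j$,
$$u_i=\sum_j\beta_{ij}\hat\alpha_j,\qquad a_j\le\langle\alpha_j,u_i\rangle\le(1+\gamma)a_j. \tag{6}$$
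Let $a=\min_ja_j$, and let $\sigma>0$ be the sine of the angle between $u_1$ and $u_2$.

The second condition in (6) makes lines in the two directions reveal information at almost the same rate. The examples below show that $\sigma$ can nevertheless be of order $\sqrt\gamma$.

**Proposition 1.** Suppose $M$ has a frame with a $K$-admissible pair, and
$$K\ge20T,\qquad \sigma K\ge896S,\qquad R\ge10K,\qquad e^{aR/(10K)}\ge 2^{16}J^2TR/\sigma. \tag{7}$$
Then the random pair $(f,h)$ defined below is smooth and satisfies Assumption 1. Every $(T,S)$-algorithm has $\operatorname{err}(\hat x)\ge\sigma R/32$ on it with probability at least $9/10$.

Set
$$L=\frac R2,\quad \ell=\gamma L,\quad r_k=5k\ell,\quad \delta=\frac{\sigma L}{16},\quad \kappa=\frac\delta{L^2},\quad B=60JT,\quad q=e^{-a\ell}.$$
Thus $r_K=L$, and (7) implies
$$\ell\ge1,\qquad 128JBq\le\kappa\le\tfrac12\min\{1,\delta\}. \tag{8}$$

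Draw independent uniform *digits* $\omega_1,\dots,\omega_K\in\{0,\dots,B-1\}^J$. Define $\Delta_k\in\mathbb R^J$ by
$$\Delta_{k,j}=\omega_{k,j}\exp\big(a_j(L-r_k+3\ell)\big).$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $|\chi'|,|\chi''|\le8$. Put
$$w_*=\sum_{k=1}^K\Delta_k,\qquad w(t)=\sum_{k=1}^K\chi(t-r_{k-1})\Delta_k,$$
$$c_i(t)=p(w_*,(L-t)u_i),\qquad \tilde c_i(t)=p(w(t),(L-t)u_i).$$
The curves $c_1,c_2$ are unit-speed geodesics in a common flat, and they meet at $t=L$. The curve $\tilde c_i$ is a slight bending of $c_i$. Its restriction to $t\le r_k$ depends only on $\omega_1,\dots,\omega_k$.

Finally, define
$$\rho(x,y)=\sqrt{\delta^2+d^2(x,y)}-\delta,\qquad \Theta_i(x,t)=\rho(x,\tilde c_i(t))+\kappa t^2,\qquad F_i(x)=\min_{t\in\mathbb R}\Theta_i(x,t),$$
and take
$$f=F_1,\qquad h=F_2-2\delta,\qquad x_0=\tilde c_1(0)=p(0,Lu_1).$$
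Proposition 1 is proved in Appendix A.

### B. Positive Definite Matrices

**Proposition 2.** Let $\nu$ be odd, $3\le\nu\le n$ and $K\ge\nu^2$. Then $\mathbb P_n$ has a frame with $J=\nu-1$ and a $K$-admissible pair such that
$$\sigma\ge\frac{\nu}{35K},\qquad a\ge\frac1{3\sqrt\nu}.$$

*Proof.* For $1\le j<\nu$, let $j'$ be the odd member and $j''$ the even member of $\{j,j+1\}$. Take $\mathbb E=\mathbb R^n$ and
$$\alpha_j=\frac{e_{j'}-e_{j''}}2,\qquad A(w)=\frac1{\sqrt2}\sum_jw_je_{j'}e_{j''}^\top,\qquad p(w,z)=(I+A(w))\,e^{\operatorname{diag}z}\,(I+A(w))^\top.$$

Property (F1) is the distance formula for diagonal matrices. We have $A(w)A(\bar w)=0$ and
$$e^{\operatorname{diag}\bar z/2}A(w)e^{-\operatorname{diag}\bar z/2}=A(\Lambda(\bar z)w).$$
Hence congruence by $(I+A(\bar w))e^{\operatorname{diag}\bar z/2}$ gives (F2).

The surface in (F3) consists of the matrices with a determinant-one block in positions $j,j+1$ and the identity elsewhere. It is totally geodesic. Its coordinate vectors are orthonormal at $I$, so (F2) gives the stated metric.

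For (F4), the acceleration of a curve $W(t)$ at $W(0)=I$ is $W''-(W')^2$. Write $X=\operatorname{diag}u$, $P=A(w'(0))$, $Q=A(w''(0))$ and $Z=P+P^\top$. The acceleration equals
$$Q+Q^\top+2PX+2XP^\top+2PP^\top-XZ-ZX-Z^2.$$
Its Frobenius norm is at most $10\varepsilon+6\varepsilon^2\le16\varepsilon$.

To find the admissible pair, define two vectors supported on the first $\nu$ coordinates:
$$U=2\sum_j\alpha_j=(1,-2,2,\dots,2,-2,1),\qquad Y_m=m-\frac{\nu+1}2.$$
For $\nu=3$ this means $U=(1,-2,1)$. Reversing the first $\nu$ coordinates fixes $U$ and negates $Y$, so $U\perp Y$. Also $\|U\|^2=4\nu-6$ and $\|Y\|^2=\nu(\nu^2-1)/12$, whence $\nu/7\le\|Y\|/\|U\|\le\nu$. Let $u_1,u_2$ be the normalizations of $U\pm\gamma Y$. The common normalizing factor lies between $\sqrt6$ and $3\sqrt\nu$.

Summation by parts gives $Y=-\frac12\sum_jj(\nu-j)(e_j-e_{j+1})$. Thus $U\pm\gamma Y$ is a combination of the vectors $2\alpha_j=\sqrt2\hat\alpha_j$ with coefficients within $\gamma\nu^2/8\le1/40$ of $1$. This gives $\beta_{ij}\in[0,1]$.

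Next, $\langle\alpha_j,U\rangle\in\{\frac32,2\}$ and $|\langle\alpha_j,Y\rangle|=\frac12$. Since $(3+\gamma)/(3-\gamma)\le1+\gamma$, condition (6) holds with $a_j=\min_i\langle\alpha_j,u_i\rangle\ge1/(3\sqrt\nu)$.

Finally, the half-angle $\vartheta$ between $u_1$ and $u_2$ satisfies $\gamma\nu/7\le\tan\vartheta\le1$. Therefore $\sigma=\sin2\vartheta\ge\tan\vartheta\ge\gamma\nu/7$. ∎

### C. A Four-dimensional Example

**Proposition 3.** For every $K$, some four-dimensional homogeneous Hadamard manifold with curvature in $[-1,0]$ has a frame with $J=2$ and a $K$-admissible pair such that $\sigma\ge1/\sqrt{5K}$ and $a\ge5/6$.

*Proof.* Choose unit vectors $\alpha_1,\alpha_2\in\mathbb E=\mathbb R^2$ with $\langle\alpha_1,\alpha_2\rangle=1/(1+\gamma)$. Let $p$ be the identity map of $\mathbb R^2\times\mathbb E$, with metric
$$\|dz\|^2+\sum_{j=1}^2e^{-2\langle\alpha_j,z\rangle}dw_j^2.$$
The maps in (F2) are isometries and act transitively, so the metric is complete.

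Let $V_j$ be the unit vector along $w_j$. Consider orthonormal vectors $X+\sum_j s_jV_j$ and $X'+\sum_j s_j'V_j$ with $X,X'\in\mathbb E$. By the warped product formulas [17], their plane has curvature
$$-\sum_j\langle\alpha_j,s_j'X-s_jX'\rangle^2-\langle\alpha_1,\alpha_2\rangle(s_1s_2'-s_2s_1')^2\in[-1,0].$$

Projection onto $z$ is 1-Lipschitz, which gives (F1). The set $\{w_{3-j}=0\}$ is the fixed set of a reflection, hence totally geodesic. It is the product of a line and the surface in (F3), which gives (F3). The acceleration in (F4) has $z$-component $\sum_j(w_j')^2\alpha_j$ and $w_j$-components $w_j''-2\langle\alpha_j,u\rangle w_j'$. Its norm is at most $4\varepsilon$.

Take $u_i=\alpha_i$. Then (6) holds with $a_j=1/(1+\gamma)\ge5/6$. Moreover, $\sigma^2=1-(1+\gamma)^{-2}\ge\gamma$ because $\gamma\le1/5$. ∎

## V. Conclusion

With $T$ calls and total coupling $S$, the optimal curvature-free error for problem (1) is of order $1/(\sqrt T+S)$. A rate faster than $1/\sqrt T$ therefore requires coupled subproblems with a larger total step size than the schedule of [1] provides. Extrapolation, augmentation, randomization and changes of the convex proximal term cannot replace this coupling.

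Our instances have radius polynomial in $T$ and $S$ when the curvature is normalized, and we have not determined the smallest radius at which the bound holds. They are general convex functions on $\mathbb P_n$, so they do not exclude faster methods for explicitly given pairwise constraints. Whether $n/T$ is the optimal splitting rate on $\mathbb P_n$ for $n\ll\sqrt T$ remains open.

## VI. Appendix

### A. Proof of Proposition 1

**Lemma 1.** For all $t$ and $i$, we have $d(\tilde c_i(t),c_i(t))\le\kappa$, and the covariant acceleration of $\tilde c_i$ has norm at most $\kappa$.

*Proof.* Put $z=(L-t)u_i$. The vector $\Delta_k$ contributes to $w_*-w(t)$, $w'(t)$ or $w''(t)$ only if $t\le r_{k-1}+1$. In that case $t\le L$ and $r_k-3\ell-t\ge\ell$. By (6),
$$e^{-\langle\alpha_j,z\rangle}\Delta_{k,j}\le Be^{-a(r_k-3\ell-t)}\le Bq.$$
The middle expression shrinks by the factor $q^5$ when $k$ increases by one. So (5) bounds the distance by $2JBq\le\kappa$.

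At most one $k$ contributes to the derivatives. Hence $\Lambda(-z)w'(t)$ and $\Lambda(-z)w''(t)$ have 1-norm at most $8JBq$. Move $\tilde c_i(t)$ to $p(0,0)$ by (F2) and apply (F4). The acceleration is at most $128JBq\le\kappa$. ∎

**Lemma 2.** Each $\Theta_i$ is convex on $M\times\mathbb R$, and $\Theta_i(x,\cdot)$ has a unique minimizer $\tau_i(x)$, which is smooth in $x$. The pair $(f,h)$ is smooth and satisfies Assumption 1. If $\tau_1(x)\le L/2$, then $\operatorname{err}(x)\ge\delta$.

*Proof.* The function $\rho$ is smooth, jointly convex and 1-Lipschitz in each argument. Consider a geodesic of $M\times\mathbb R$ along which $t$ has speed $v$. By Lemma 1, the second derivative of $\Theta_i$ along it is at least $-\kappa v^2+2\kappa v^2$. This proves convexity and $\partial_t^2\Theta_i\ge\kappa$. The implicit function theorem makes $\tau_i$ smooth. Thus $F_i$ is smooth, convex, nonnegative and 1-Lipschitz.

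At $x^\sharp=p(w_*,0)=\tilde c_1(L)=\tilde c_2(L)$ we have $F_i\le\kappa L^2=\delta$. So $f(x^\sharp)\le\delta$ and $h(x^\sharp)\le-\delta$.

If $f(x)\le\delta$, then $|\tau_1(x)|\le L$ and $d(x,\tilde c_1(\tau_1(x)))\le2\delta$, because $\rho\ge d-\delta$. Hence $d(x_0,x)\le L+2\kappa+2\delta\le R$. By compactness, (1) has a solution within distance $R$ of $x_0$, and $0\le f_*\le\delta$.

The set $\{(f(x)+s,h(x)+s'):x\in M,\ s,s'\ge0\}$ is convex in $\mathbb R^2$, and $x^\sharp$ is strictly feasible. The usual separation argument gives $\lambda_*\ge0$ with $f+\lambda_*h\ge f_*$. Evaluating at $x^\sharp$ gives $\lambda_*\le1$.

Now suppose $\tau_1(x)\le L/2$. The point $c_1(\tau_1(x))$ is at distance at least $\sigma L/2=8\delta$ from the line $c_2$. By the triangle inequality,
$$F_1(x)+F_2(x)\ge8\delta-2\kappa-2\delta\ge5\delta.$$
Therefore $(f(x)-f_*)+h(x)\ge2\delta$. ∎

The next lemma is where curvature obstructs the algorithm.

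**Lemma 3.** Fix $i\in\{1,2\}$, $1\le k\le K$, the digits $\omega_1,\dots,\omega_{k-1}$, and a convex function $\Gamma:M\to\mathbb R$. Put $\hat r=r_k-\ell$. With probability at least $1-J/B$ over the remaining digits, every subgradient $\xi$ of $\Gamma$ at $y=c_i(\hat r)$ satisfies
$$\langle\xi,c_i'(\hat r)\rangle\ge-\kappa\|\xi\|.$$

*Proof.* Fix $j$ and condition on all digit entries except $\omega_{k,j}$. Its $B$ values give $B$ candidates for $y$. At most one candidate has a strictly smaller value of $\Gamma$ than all the others. So, with probability at least $1-1/B$, another candidate $y'$ satisfies $\Gamma(y')\le\Gamma(y)$.

By (F2), an isometry takes $y$ to $p(0,0)$ and $y'$ to $p(ve_j,0)$, where
$$|v|\ge\exp\big(a_j(L-\hat r+2\ell)-(1+\gamma)a_j(L-\hat r)\big)\ge e^{a_j(2\ell-\gamma L)}\ge1/q.$$
Both points lie in the hyperbolic plane of (F3). The height $e^{\|\alpha_j\|s}/\|\alpha_j\|$ turns that plane into an upper half-plane model. There the two points are $(0,1/\|\alpha_j\|)$ and $(v,1/\|\alpha_j\|)$, and the geodesic joining them is a circular arc centered at $(v/2,0)$. Its initial direction makes an angle
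$$\arctan\frac{2}{\|\alpha_j\|\,|v|}\le4q$$
with the upward vertical.

Identify $\mathbb E$ with the tangent space at $y$ of the flat $p(w_*,\mathbb E)$. The upward vertical is then $\hat\alpha_j$. The inequality $\Gamma(y')\le\Gamma(y)$ gives $\langle\xi,\log_yy'\rangle\le0$, and so
$$\langle\xi,\hat\alpha_j\rangle\le4q\|\xi\|.$$
With probability at least $1-J/B$, this holds for every $j$. Since $c_i'=-\sum_j\beta_{ij}\hat\alpha_j$ with $\beta_{ij}\in[0,1]$, and $4Jq\le\kappa$, the lemma follows. ∎

For $0\le k\le K$, define the truncations
$$F_i^k(x)=\min_{t\le r_k}\Theta_i(x,t).$$
They are convex and depend only on $\omega_1,\dots,\omega_k$. The minimum is attained at $\min\{\tau_i(x),r_k\}$. In particular, $F_i^k=F_i$ on the open set $\{\tau_i<r_k\}$.

**Lemma 4.** Fix $\omega_1,\dots,\omega_k$ and a call with coupling $\eta$. Suppose that $k'=k+2+\lceil7\eta/\delta\rceil\le K$. With probability at least $1-3J/B$, the returned point $x^+$ satisfies $\tau_1(x^+),\tau_2(x^+)<r_{k'}$.

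*Proof.* The argument is symmetric in the two indices, and the shift $2\delta$ can be absorbed into $\varphi$. So assume that $x^+$ minimizes $G+\eta F_1+\varphi(F_2)$.

Put $G_k=G+\eta F_1^k$, and let $x^\circ$ minimize $G_k+\varphi(F_2^{k+1})$. These minimizers exist and are unique, because $G$ is strictly convex with compact sublevel sets and the other terms are convex, continuous and bounded below. The point $x^\circ$ depends only on $\omega_1,\dots,\omega_{k+1}$.

*Step 1: with probability at least $1-J/B$, the point $x^\circ$ also minimizes $G_k+\varphi(F_2)$.*

Define
$$\Psi(y,s)=\min_x\{G_k(x)+\varphi(\rho(x,y)+s)\}.$$
This function is finite and convex on $M\times\mathbb R$, and it does not depend on the remaining digits. Monotonicity of $\varphi$ gives
$$\Psi(y',s')\le\Psi(y,s)\quad\text{whenever}\quad s'+d(y,y')\le s. \tag{9}$$

Put $r=r_{k+1}$, $\hat r=r-\ell$, $\hat y=c_2(\hat r)$ and $\hat s=\kappa\hat r^2+\kappa$. Let $(\xi,b)$ be a subgradient of $\Psi$ at $(\hat y,\hat s)$. Testing it at $(\exp_{\hat y}v,\hat s-\|v\|)$ and using (9) gives $\langle\xi,v\rangle\le b\|v\|$ for all $v$. Hence $\|\xi\|\le b$.

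Apply Lemma 3 at level $k+1$ to $\Gamma=\Psi(\cdot,\hat s)$. With probability at least $1-J/B$, we have $\langle\xi,c_2'(\hat r)\rangle\ge-\kappa b$.

By Lemma 2, the function
$$V(t)=\Psi(\tilde c_2(t),\kappa t^2)=\min_x\{G_k(x)+\varphi(\Theta_2(x,t))\}$$
is convex. Using Lemma 1, (9), and $r^2-\hat r^2\ge9\ell^2>\ell+2$, we get
$$\begin{aligned}
V(r)&\ge\Psi(c_2(r),\kappa r^2-\kappa)\\
&\ge\Psi(\hat y,\hat s)+\kappa b\,(r^2-\hat r^2-2-\ell)\\
&\ge\Psi(\hat y,\hat s)\ \ge\ V(\hat r).
\end{aligned}$$
So $V$ is nondecreasing on $[r,\infty)$, and restricting to $t\le r$ does not change its infimum. In other words, $G_k+\varphi(F_2^{k+1})$ and $G_k+\varphi(F_2)$ have the same minimum value. Since $F_2\le F_2^{k+1}$, the claim follows.

*Step 2: with probability at least $1-2J/B$,*
$$\tau_i(x)<r_{k+2}+3\,d(x,x^\circ)\qquad\text{for all }x\in M\text{ and }i=1,2. \tag{10}$$

Write $g_x(t)=d(x,c_i(t))$, $Q_x=\frac12g_x^2$ and $\bar r=r_{k+2}-\ell$. Condition on $\omega_{k+1}$, and apply Lemma 3 at level $k+2$ to $\Gamma=\frac12d^2(x^\circ,\cdot)$ for both values of $i$. With the stated probability,
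$$Q_{x^\circ}'(\bar r)\ge-\kappa g_{x^\circ}(\bar r).$$

Let $D=d(x,x^\circ)$ and $t=\bar r+3D$. We have $Q_x''\ge1$. Also $|Q_x'-Q_{x^\circ}'|\le D$, because $Q_x'=-\langle\log_{c_i}x,c_i'\rangle$ and the logarithm is 1-Lipschitz. Consequently
$$Q_x'(t)\ge-\kappa g_{x^\circ}(\bar r)+2D\ge-\kappa\,(g_x(t)+4D)+2D\ge-\kappa g_x(t).$$
Convexity of $g_x$ now gives $g_x(t+\ell)\ge g_x(t)-\kappa\ell$; if $g_x(t)=0$, this is immediate. Since $\rho$ is a nondecreasing 1-Lipschitz function of the distance, Lemma 1 yields
$$\Theta_i(x,t+\ell)-\Theta_i(x,t)\ge\kappa\big((t+\ell)^2-t^2-\ell-2\big)>0.$$
Thus $\tau_i(x)<t+\ell$, which is (10).

*Step 3: on both events, $d(x^+,x^\circ)\le11\ell\eta/\delta$.*

If $\eta=0$, Step 1 gives $x^+=x^\circ$. Otherwise $H=G+\varphi(F_2)$ is 1-strongly convex. Put $\tau=\tau_1(x^\circ)$ and $\tau^\circ=\min\{\tau,r_k\}$. By (10), $|\tau-\tau^\circ|\le10\ell$, so
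$$d(\tilde c_1(\tau),\tilde c_1(\tau^\circ))\le10\ell+2\kappa\le11\ell.$$

Let $\zeta$ and $\zeta^\circ$ be the gradients at $x^\circ$ of $\Theta_1(\cdot,\tau)$ and $\Theta_1(\cdot,\tau^\circ)$. The gradient of $\rho(\cdot,y)$ at $x^\circ$ is $-v/\sqrt{\delta^2+\|v\|^2}$ with $v=\log_{x^\circ}y$. This is $(1/\delta)$-Lipschitz in $y$, so $\|\zeta-\zeta^\circ\|\le11\ell/\delta$.

By Step 1, $x^\circ$ minimizes $H+\eta F_1^k$. We have $F_1^k\le\Theta_1(\cdot,\tau^\circ)$ with equality at $x^\circ$, so $x^\circ$ also minimizes $H+\eta\Theta_1(\cdot,\tau^\circ)$. Hence $-\eta\zeta^\circ$ is a subgradient of $H$ at $x^\circ$. As $\zeta=\operatorname{grad}F_1(x^\circ)$, the vector $\eta(\zeta-\zeta^\circ)$ is a subgradient of $H+\eta F_1$ there. Strong convexity proves the claim.

Combining Step 3 with (10) gives $\tau_i(x^+)<r_{k+2}+33\ell\eta/\delta\le r_{k'}$. ∎

*Completion of the proof.* Fix the random seed of the algorithm. Treat its output as one more call, with $G=\frac12d^2(\hat x,\cdot)$, $\eta=0$ and $\varphi=0$.

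We define a simulated run, starting at level $k=0$. When a call with coupling $\eta$ is made at level $k$, raise the level to $k'=k+2+\lceil7\eta/\delta\rceil$ and answer using the pair $(F_1^{k'},F_2^{k'}-2\delta)$. Stop the simulation if the algorithm is undefined on the transcript or would exceed its budgets. This can happen only after the simulated and true runs have differed. By (7), the level never exceeds
$$3T+2+\frac{7SR}\delta=3T+2+\frac{224S}\sigma\le\frac K2.$$

By induction, the event that a given simulated call is made at level $k$ is determined by $\omega_1,\dots,\omega_k$. On that event, the call itself is also determined by these digits. The later digits remain independent and uniform, so Lemma 4 applies conditionally to each simulated call. With probability at least
$$1-\frac{3J(T+1)}B\ge\frac9{10},$$
the true answer $x^+$ to every simulated call satisfies $\tau_i(x^+)<r_{k'}$ for $i=1,2$.

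On this event, $F_i=F_i^{k'}$ near each such $x^+$. So $x^+$ is a local minimizer of the simulated subproblem, and therefore its unique global minimizer. The returned germs also agree. The two runs thus coincide, and the last call gives $\tau_1(\hat x)<L/2$. By Lemma 2, $\operatorname{err}(\hat x)\ge\delta=\sigma R/32$. Averaging over the seed completes the proof. ∎

*Remark.* Exact projections onto $\{h\le0\}$ may be added at zero coupling. The family is finite and strictly feasible, so such a projection is a call with $\varphi=b[\,\cdot\,]_+$ for one sufficiently large $b$.

### B. Proof of Theorem 1

We apply Proposition 1 with the following choices.

1. Let $\nu$ be the least odd integer with $\nu\ge31360N$, and let $K=\nu^2$. For $n\ge\nu$, Proposition 2 gives $\sigma\ge1/(35\nu)\ge c/N$ and $\sigma K\ge896N$. Also $K/a\le CN^{5/2}$.
2. Let $K=\lceil5\cdot896^2N^2\rceil$. Proposition 3 gives $\sigma\ge c/N$ and $\sigma K\ge896N$. Also $K/a\le CN^2$.
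3. Let $\nu$ be the largest odd integer with $\nu\le\min\{n,3\sqrt T\}$, and let $K=20T$. Then $\nu\ge3$ and $K\ge\nu^2$. Proposition 2 gives $\sigma\ge\nu/(700T)\ge c\min\{n,\sqrt T\}/T$. Also $K/a\le CT^{5/4}$.

The first two conditions in (7) hold in all three cases. Moreover $J^2\le K$, $T\le K$, $1/\sigma\le35K$ and $1\le1/a\le3K^{1/4}$. The last two conditions in (7) therefore hold for every $R\ge C(K/a)\log K$, which gives the stated radii.

Both manifolds are homogeneous, so an isometry moves the constructed starting point to any prescribed $x_0$. ∎

### C. Proof of Theorem 2 and Corollary 1

Put $g=2[h]_+$ and $P=f+g$. Assumption 1 gives $f+[h]_+\ge f_*$. Hence $\operatorname{err}(x)\le P(x)-f_*$ for all $x$, and $P(x_*)=f_*$.

If $S>0$, make one call with $G=\frac12d^2(x_0,\cdot)$, $\eta=SR$ and $\varphi=2\eta[\,\cdot\,]_+$. Comparing the answer with $x_*$ gives $P(x^+)-f_*\le R/(2S)$.

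Without coupling, use the cyclic proximal point method [6], [7]. For $T\ge2$, put $m=\lfloor T/2\rfloor$ and $b=R/(2\sqrt m)$. For $0\le t<m$, compute
$$y_t=\arg\min\{bg+\tfrac12d^2(x_t,\cdot)\},\qquad x_{t+1}=\arg\min\{bf+\tfrac12d^2(y_t,\cdot)\}.$$
Write $D_t=d(y_t,x_{t+1})$. Strong convexity of the two subproblems, together with $g(x_{t+1})\le g(y_t)+2D_t$, gives
$$P(x_{t+1})-f_*\le\frac{d^2(x_t,x_*)-d^2(x_{t+1},x_*)}{2b}+2D_t-\frac{D_t^2}{2b}.$$
The last two terms sum to at most $2b$. So the iterate with the least value of $P$ has error at most
$$\frac{R^2}{2bm}+2b=\frac{2R}{\sqrt m}\le\frac{4R}{\sqrt T}.$$
For $T=1$, the point $x_0$ has error at most $R$.

Choosing the method with the better guarantee gives
$$\operatorname{err}(\hat x)\le R\min\Big\{\frac4{\sqrt T},\frac1{2S}\Big\}\le\frac{5R}{\sqrt T+S}.$$
This proves Theorem 2.

For Corollary 1, divide $d$, $f$ and $h$ by $R$ in Theorem 1. The manifold remains Hadamard, and Assumption 1 holds with radius $1$. Dividing (3) by $R^2$ shows that a call with coupling $\eta$ corresponds to a rescaled call with coupling $\eta/R$. Theorems 1 and 2 then give the order $1/(\sqrt T+S)$. The last assertion follows from $\sum_{t<T}(t+1)^{-1/2}\le2\sqrt T$. ∎
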